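# A Sum Rule for the Temperature Ladder in the Infinite Switching Limit of Simulated Tempering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Faster switching raises the large deviation rate functional of overdamped simulated tempering pointwise, which singles out the infinite switching limit. Extra temperatures cost almost nothing in this limit, so one may expect a continuum of them to be best in the same sense. We show the opposite. If the values of the potential span an interval of length $\Delta$, every continuous distribution of temperatures is beaten pointwise by an explicit finite ladder. We also find the exact value of $\Delta$ below which a given ladder can be beaten. It is independent of the weights, the dimension and the shape of the potential, and it is asymptotically four times the sum of the temperatures. For a class of unbounded potentials the same rule holds for the asymptotic variance, with $\Delta$ replaced by the energy at which the density of states first peaks. For integrated tempering sampling, the variance-optimal temperature distribution is unique and generically finite, and the conventional weights are minimax optimal within a factor of four.

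## I. Introduction

A molecular dynamics trajectory at low temperature stays trapped behind barriers for long times, and averages computed from it converge slowly. Simulated tempering [1] addresses this by letting the temperature jump along a ladder of values. Integrated tempering enhanced sampling (ITS) [2] runs on an effective potential built from the same ladder. The user must choose the temperatures, their weights and, for simulated tempering, the switching rate.

For overdamped dynamics, You, Li, Lu and Ge [3] settled the last choice. Following [4], they showed that the large deviation rate functional of the empirical measure increases pointwise with the switching rate. The infinite switching limit is a diffusion with an energy-dependent temperature, and replacing its mobility by a constant gives ITS.

In this limit a temperature is just one more term in a scalar sum. Martinsson et al. [5] accordingly recommend a continuum of temperatures for ITS, and view a finite ladder as an approximation to it. We ask whether the criterion of [3] also favors infinitely many temperatures. More generally, which choices of temperatures and weights cannot be improved pointwise?

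Our main result is that only finite ladders qualify, and that they obey a sum rule. Suppose the highest allowed temperature is small compared with $\Delta=\max V-\min V$. Then, to leading order, a ladder $T_1,\dots,T_K$ cannot be improved precisely when
$$T_1+\dots+T_K\le \Delta/4 .$$
We give the exact threshold, an error bound for this rule, and a version for unbounded potentials. We then characterize the best temperature distribution for a given observable, both for the infinite switching limit and for ITS.

Earlier work optimizes temperatures or weights in asymptotic regimes: high dimension [6], low temperature [7], or a diffusive approximation of the tempering parameter [8]. The closest work is that of Chak et al. [9], who minimize the asymptotic variance of reweighted overdamped dynamics over all biasing potentials. To our knowledge, the pointwise comparison of ladders has not been studied.

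Several tools come from other fields. Improving a measure by Gaussian quadrature underlies the de la Garza phenomenon in optimal design [10], and our optimality condition is of Kiefer–Wolfowitz type [11]. Deducing discreteness from analyticity is Smith's argument for channel capacity [12], where the number of atoms has been much studied [13]. Blaschke products are a standard tool for Müntz systems [14]. Our minimax bound uses Shtarkov's integral [15].

Sec. II recalls the dynamics, and Sec. III compares rate functionals. The sum rule is stated in Sec. IV and generalized in Sec. V. ITS is treated in Sec. VI, followed by examples in Sec. VII and conclusions in Sec. VIII. The proofs are in the Appendices.

## II. Simulated tempering with a distribution of temperatures

Let $V$ be smooth on the torus $\mathbb T^D=(\mathbb R/2\pi\mathbb Z)^D$, with $\min V=0$ and $\max V=\Delta>0$. We set $k_B=1$, write $\rho_\beta=Z_\beta^{-1}e^{-\beta V}$, and denote averages under $\rho_\beta$ by $\langle\cdot\rangle_\beta$. The physical inverse temperature is $\beta_*$, and $\rho_*=\rho_{\beta_*}$.

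Fix a hottest and a coldest allowed value, $0<\beta_h<\beta_c$, and put $T_h=1/\beta_h$. A *weighting* is a nonzero finite positive measure $n$ on $[\beta_h,\beta_c]$. It is a *ladder* if $n=\sum_{k=1}^K n_k\delta_{\beta_k}$ with all $n_k>0$, and the $\beta_k$ are then its *rungs*. Define
$$g(E)=\int e^{-\beta E}\,n(d\beta),\qquad a(E)=\int_E^\infty g=\int \beta^{-1}e^{-\beta E}\,n(d\beta). \tag{1}$$

At energy $E$ the conditional mean of the temperature is $a(E)/g(E)$. The infinite switching limit, written in [3] for two temperatures, is therefore
$$\dot x=-\nabla V+\sqrt{2a(V)/g(V)}\;\eta, \tag{2}$$
where $\eta$ is white noise and the equation is in the Itô sense. Its generator is $g(V)^{-1}\operatorname{div}(a(V)\nabla\,\cdot)$. It is reversible with respect to
$$\varrho=\frac{g(V)}{\int g(V)\,dx}=\int\rho_\beta\,w(d\beta),\qquad w(d\beta)\propto Z_\beta\,n(d\beta). \tag{3}$$
The probability measure $w$ is the equilibrium law of the inverse temperature. All weightings share the same force in (2) and the same cap on the noise, so we compare them per unit time.

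The ITS dynamics has the same equilibrium and constant mobility:
$$\dot x=\beta_*^{-1}\nabla\ln g(V)+\sqrt{2\beta_*^{-1}}\;\eta. \tag{4}$$
For both dynamics, $\rho_*$ is estimated by the reweighted empirical measure
$$\mu_t=\frac{\int_0^t(\rho_*/\varrho)(x(t'))\,\delta_{x(t')}\,dt'}{\int_0^t(\rho_*/\varrho)(x(t'))\,dt'}. \tag{5}$$

## III. Large deviation principle for the reweighted empirical measure

Different weightings have different equilibria, but $\mu_t$ always converges to $\rho_*$. We therefore compare the rate functionals of $\mu_t$.

By the Donsker–Varadhan theorem [16], the unweighted empirical measure of (2) satisfies a large deviation principle. Its rate at a probability measure $f^2\varrho$, with $0\le f\in H^1$, is the Dirichlet form of $f$, and the rate is infinite at all other measures. Reweighting is a homeomorphism of the space of probability measures. Hence $\mu_t$ has the rate functional
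$$I_n(f^2\rho_*)=\frac{\int a(V)\,|\nabla f|^2\,dx}{\int g(V)\,f^2\,dx}. \tag{6}$$

We say that $\tilde n$ *improves* $n$ if $I_{\tilde n}\ge I_n$ everywhere and $\tilde n$ is not a multiple of $n$. This is the order by which [3] ranks switching rates. Quantities belonging to $\tilde n$ carry a tilde.

**Lemma 1.** *We have $I_{\tilde n}\ge I_n$ if and only if, after $\tilde n$ is multiplied by a constant,*
$$\tilde g\le g\ \text{ on }[0,\Delta],\qquad \int_0^\infty\tilde g\ \ge\int_0^\infty g. \tag{7}$$
*Condition (7) implies $\tilde a\ge a$ on $[0,\Delta]$. The two functionals coincide only if $\tilde n$ is a multiple of $n$.*

Thus the potential enters the comparison only through $\Delta$.

## IV. The sum rule

We begin with weightings of infinite support, such as continuous ones. Put $m(d\beta)=\beta^{-1}n(d\beta)$. Let $m_K$ be its Gauss–Radau rule: the positive measure with $K$ atoms, one of them at $\beta_h$, that has the same moments as $m$ up to degree $2K-2$. Let $n^{(K)}=\beta\,m_K$.

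**Theorem 1.** *If $n$ has infinite support and $2K-1\ge\beta_c\Delta$, then the ladder $n^{(K)}$ improves $n$, and*
$$I_{n^{(K)}}\ \ge\ I_{n^{(K+1)}}\ \ge\ \cdots\ \ge\ I_n .$$
*Moreover, any weighting that can be improved is improved by a ladder that cannot.*

So the quadrature samples better than the integral it approximates. Beyond this value of $K$, each additional node makes it worse.

To decide which ladders can be improved, attach to a ladder the list $\lambda_1<\lambda_2\le\dots\le\lambda_N$ consisting of

- $\beta_h$ once, whether or not it is a rung;
- every rung in $(\beta_h,\beta_c)$ twice;
- $\beta_c$ once, if it is a rung.

Let $\mathcal M$ be the $N$-dimensional space spanned by the functions $e^{-\lambda_iE}$ and, for repeated entries, $Ee^{-\lambda_iE}$. Appendix B shows that there is a unique positive measure $Q$ with $\lfloor N/2\rfloor$ atoms in $(0,\infty)$, and one more at $0$ if $N$ is odd, such that
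$$\int u\,dQ=\int_0^\infty u\,dE\qquad\text{for all }u\in\mathcal M. \tag{8}$$
We call its atoms *nodes*, and we call the largest node $E^*$ the *reach* of the ladder. The reach does not depend on the weights $n_k$.

**Theorem 2.** *A ladder can be improved if $E^*>\Delta$, and it cannot be improved if $E^*<\Delta$.*

The nodes solve a nonlinear system, but the largest one has a simple approximation. Put
$$S=2\sum_{i=1}^N\lambda_i^{-1},\qquad \tau=\Big(\sum_{i=1}^N\lambda_i^{-3}\Big)^{1/3}.$$

**Theorem 3.** *For every ladder,*
$$S-2\tau\ln(S/\tau)-24\tau\ \le\ E^*\ \le\ S+2\tau. \tag{9}$$

Let $\Sigma=\sum_k1/\beta_k$ be the sum of the temperatures. Then $|S-4\Sigma|\le4T_h$ and $\tau/S\le(T_h/S)^{2/3}$. Combining Theorems 2 and 3 gives the following.

**Corollary (sum rule).** *For every $\epsilon\in(0,1)$ there is a $\delta>0$, depending only on $\epsilon$, such that the following holds when $T_h\le\delta\Delta$. Every ladder with $4\Sigma\ge(1+\epsilon)\Delta$ can be improved, and no ladder with $4\Sigma\le(1-\epsilon)\Delta$ can be improved.*

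These results locate the point where refining a ladder becomes strictly wasteful. They do not promise a large gain. Indeed, if $I_{\tilde n}\ge RI_n$ everywhere, the proof of Lemma 1 lets us assume $\tilde g\le g$ and $\tilde a\ge Ra$ on $[0,\Delta]$. Then $(1-e^{-\Delta/T_h})\tilde a(0)\le\int_0^\Delta\tilde g\le a(0)$, so $R\le(1-e^{-\Delta/T_h})^{-1}$. Large gains come from adapting the weights to the observable, as in Sec. VI.

## V. Generalizations

A potential with a repulsive core has $\Delta=\infty$, and then (7) forces $\tilde n=n$. The sum rule reappears if weightings are compared through their asymptotic variances.

For a smooth observable $A$, put $s=(A-\langle A\rangle_{\beta_*})\rho_*$. By the central limit theorem for reversible diffusions [17] (see also [9]), the estimator $\int A\,d\mu_t$ has asymptotic variance
$$\sigma_A^2=2\sup_f\Big\{2\int sf\,dx-\int c\,|\nabla f|^2dx\Big\},\qquad c=\int\kappa(\beta)\rho_\beta\,w(d\beta). \tag{10}$$
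Here $f$ ranges over smooth functions, $\kappa(\beta)=1/\beta$ for (2), and $\kappa(\beta)=1/\beta_*$ for (4). We write $\sigma_A^2(c)$ or $\sigma_A^2(w)$ as convenient.

**Lemma 2.** *Let $c,\tilde c$ be smooth and positive, and let $R>0$. Then $\sigma_A^2(\tilde c)\le R\,\sigma_A^2(c)$ for all $A$ if and only if $c\le R\tilde c$ pointwise.*

In the rest of this section, $V$ is smooth on a connected open subset of the torus and has range $[0,\infty)$. We consider the dynamics (2) and take (10) as the definition of the variance of bounded smooth observables. Lemma 2 holds with the same proof. We say that $\tilde n$ *improves $n$ in variance* if it is not a multiple of $n$ and its variance is no larger for any $A$. Let $\Omega$ denote the density of states, so that $Z_\beta=\int e^{-\beta E}\Omega(E)\,dE$.

**Theorem 4.** *(a) Every weighting with infinite support can be improved in variance.*

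*(b) Suppose $\Omega\in C^1[0,\infty)$, $\Omega(0)=0$ and $\Omega'$ is bounded. Suppose also that $\Omega'>0$ on $(0,E_\Omega)$ and $\Omega'<0$ immediately to the right of $E_\Omega$. For every $\epsilon\in(0,1)$, the following holds once $T_h$ is small enough. Every ladder with $4\Sigma\ge(1+\epsilon)E_\Omega$ can be improved in variance, and no ladder with $4\Sigma\le(1-\epsilon)E_\Omega$ can.*

Physically, $E_\Omega$ is the first energy at which the microcanonical temperature $\Omega/\Omega'$ is infinite.

## VI. Connection with integrated tempering enhanced sampling

We return to a smooth potential on the torus. The change of mobility from (2) to (4) removes all pointwise improvements. For ITS the function $a$ in (6) is replaced by $g/\beta_*$, and the proof of Lemma 1 shows that two ordered functionals have proportional weightings. Finite ladders are still preferred once the observable is fixed.

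Let $\phi$ solve $-\operatorname{div}(c\nabla\phi)=s$, so that it attains the supremum in (10), and set
$$\psi(\beta)=\kappa(\beta)\,\langle|\nabla\phi|^2\rangle_\beta .$$

**Theorem 5.** *Suppose $V$ is not constant on any open set and $A$ is not constant.*

*(a) For both (2) and (4), $\sigma_A^2$ is convex in $w$ and has a unique minimizer. A measure $w$ is the minimizer if and only if it is supported where its own function $\psi$ is maximal on $[\beta_h,\beta_c]$.*

*(b) For (2), the minimizer is a ladder with $E^*\le\Delta$.*

*(c) For ITS, the minimizer is a ladder for all $A$ in an open dense subset of $C^\infty(\mathbb T^D)$.*

Exceptions in (c) do occur. If $V$ does not depend on $x_1$, then any $w$ is optimal for $A=(\varrho/\rho_*)\sin x_1$, because $\phi\propto\sin x_1$ and $\psi$ is constant.

In practice the weights are chosen without reference to $A$. For ITS, the worst resulting loss is
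$$\mathcal R(w)=\sup_A\ \frac{\sigma_A^2(w)}{\min_{w'}\sigma_A^2(w')}.$$
It is governed by
$$\Lambda=\frac12\int_{\beta_h}^{\beta_c}\big\langle|V-\langle V\rangle_\beta|\big\rangle_\beta\,d\beta,$$
which is the tempering barrier of [18].

With the conventional weights $n_k=Z_{\beta_k}^{-1}$, the mean acceptance probability between two rungs is $\int\min(\rho_{\beta_k},\rho_{\beta_{k+1}})\,dx$. Define the *conventional ladder* by starting at $\beta_h$, placing each new rung where this probability first falls to $1/2$, and ending at $\beta_c$.

**Theorem 6.** *For ITS, every $w$ satisfies $\mathcal R(w)\ge1+\Lambda$. The conventional ladder with $n_k=Z_{\beta_k}^{-1}$ satisfies $\mathcal R\le4(1+\Lambda)$.*

## VII. Examples

### A. Two temperatures

For the ladder $\{\beta_h,\beta_c\}$, the rule $Q$ has one node, and (8) gives
$$E^*=\frac{\ln(\beta_c/\beta_h)}{\beta_c-\beta_h}.$$
If $\Delta<E^*$, moving weight to the hot temperature improves the rate functional pointwise. If $\Delta>E^*$, no change of weights and no insertion of intermediate temperatures does so.

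### B. Fine ladders

Let $K$ rungs, including both endpoints, merge at a temperature $T$. Then $Q$ becomes the Gauss–Laguerre rule with $K-1$ nodes. Its largest node falls short of $4KT$ by an amount of order $K^{1/3}T$ [19]. An error of order $\tau$ in (9) is therefore unavoidable.

A geometric ladder with ratio $q<1$, running from $T_h$ to $T_c$, has $\Sigma=(T_h-qT_c)/(1-q)$. For fixed $T_h,T_c$ and large $\Delta$, it becomes improvable when $1-q$ falls below about $4(T_h-T_c)/\Delta$.

### C. An unbounded potential

Take $V=\sum_j(\operatorname{erf}^{-1}x_j)^2$ on $(-1,1)^D$ with $D\ge4$. Then $\Omega\propto E^{D/2-1}e^{-E}$, so Theorem 4 applies with $E_\Omega=D/2-1$. As $T_h\to0$, the critical sum of temperatures is $(D-2)/8$.

## VIII. Conclusion

The criterion that favors an infinite switching rate does not favor infinitely many temperatures. In the infinite switching limit, the weightings that cannot be improved are finite ladders. To leading order, their temperatures sum to at most a quarter of the energy range. For ITS, the best distribution for a generic observable is also finite, and the conventional weights are within a factor of four of the best observable-independent choice. All of these results concern overdamped dynamics in continuous time; inertia and time discretization are not covered.

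## Appendix A: Derivation of the comparison criteria

**Proof of Lemma 1.** Under (7), for $E\le\Delta$,
$$\tilde a(E)-a(E)=\int_0^\infty(\tilde g-g)+\int_0^E(g-\tilde g)\ge0 .$$
Hence $I_{\tilde n}\ge I_n$ by (6).

Conversely, the quotient in (6) is unchanged when $f$ is rescaled or replaced by $|f|$. Take $f=f_1+k^{-1/2}f_2\sin kx_1$, with $f_1,f_2$ smooth and nonzero. As $k\to\infty$, the quotient is asymptotic to $\frac k2\int af_2^2\big/\int gf_1^2$. Concentrating $f_1$ and $f_2$ near arbitrary points, we find that $I_{\tilde n}\ge I_n$ implies
$$\min_{[0,\Delta]}\tilde a/a\ \ge\ \max_{[0,\Delta]}\tilde g/g .$$
Rescaling $\tilde n$ so that the right side is one gives (7). If the functionals coincide, the same inequality holds with the roles exchanged. Then $\tilde g/g$ is constant, and uniqueness of Laplace transforms finishes the proof. ∎

**Proof of Lemma 2.** Optimizing the scale of $f$ in (10) gives $\sigma_A^2(c)=2\sup_f(\int sf)^2/\int c|\nabla f|^2$. This proves sufficiency.

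For necessity, let $f\ne0$ be supported in a small ball, and take $A=-\rho_*^{-1}\operatorname{div}(c\nabla f)$. Then
$$\sigma_A^2(c)=2\int c|\nabla f|^2,\qquad \sigma_A^2(\tilde c)\ge\frac{2\big(\int c|\nabla f|^2\big)^2}{\int\tilde c|\nabla f|^2}.$$
Hence $\int c|\nabla f|^2\le R\int\tilde c|\nabla f|^2$. Now shrink the ball. ∎

## Appendix B: Derivation of the exact threshold

We use two classical facts.

*Zero counting* [20]. A nonzero function $\sum_jP_j(E)e^{c_jE}$, with real polynomials $P_j$ and distinct real $c_j$, has fewer than $\sum_j(1+\deg P_j)$ real zeros, counted with multiplicity. In particular, a nonzero element of $\mathcal M$ has at most $N-1$ zeros, and any $N$ Hermite interpolation conditions can be met in $\mathcal M$.

*Lower principal representation* [21, Ch. II]. Consider an $N$-dimensional space of continuous functions on a compact interval, in which no nonzero element has $N$ distinct zeros. Take a finite positive measure with infinite support. Exactly one positive measure has the same integrals on this space and consists of $\lfloor N/2\rfloor$ interior atoms, plus an atom at the left endpoint when $N$ is odd.

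For polynomials of degree at most $2K-2$, the second fact gives the Gauss–Radau rule.

**Proof of Theorem 1.** Let $H$ be the polynomial of degree at most $2K-2$ that interpolates a smooth function $F(\beta)$ simply at $\beta_h$ and doubly at the other atoms $\beta_k$ of $m_K$. For each $\beta$ there is a $\xi\in[\beta_h,\beta_c]$ with
$$F(\beta)-H(\beta)=\frac{F^{(2K-1)}(\xi)}{(2K-1)!}\,(\beta-\beta_h)\prod_k(\beta-\beta_k)^2 .$$
Also $\int F\,dm-\int F\,dm_K=\int(F-H)\,dm$. This difference therefore has the sign of $F^{(2K-1)}$ whenever that sign is constant. For $0\le E\le\Delta$,
$$\partial_\beta^{2K-1}e^{-\beta E}\le0,\qquad \partial_\beta^{2K-1}(\beta e^{-\beta E})=E^{2K-2}(2K-1-\beta E)e^{-\beta E}\ge0 .$$
So $\tilde n=n^{(K)}$ satisfies $\tilde a\ge a$ and $\tilde g\le g$ on $[0,\Delta]$, and it improves $n$. The same argument applies with $m_{K+1}$ in place of $m$, which gives the chain of inequalities.

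Finally, for any $n$, the set of weightings with $\tilde a\ge a$ and $\tilde g\le g$ on $[0,\Delta]$ is weakly compact. By Lemma 1, a maximizer of $\int_0^\Delta\tilde a$ on this set cannot be improved. By the first part, it is a ladder. ∎

**The rule $Q$.** This construction and Appendix C apply to any positive list $\lambda_1<\lambda_2\le\dots\le\lambda_N$ whose entries occur at most twice.

The functions $e^{\lambda_1E}u(E)$ with $u\in\mathcal M$ extend continuously to $[0,\infty]$. A nonzero one that vanishes at $\infty$ has at most $N-2$ finite zeros. The principal representation of $e^{-\lambda_1E}dE$ on $[0,\infty]$, multiplied by $e^{\lambda_1E}$, is thus the measure $Q$ in (8).

Write a hat for the Laplace transform, and put
$$\Phi(z)=1-z\hat Q(z).$$
By (8), $\Phi$ vanishes at the $\lambda_i$ with their multiplicities. By zero counting it has at most $N$ real zeros, so it has no others. Since $\Phi(0)=1$, it is positive on $[0,\lambda_1)$. For the list attached to a ladder, $\Phi$ changes sign at $\beta_h$ and not at the interior rungs. Hence
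$$\hat Q(\beta)\ge1/\beta\quad\text{on }[\beta_h,\beta_c],\quad\text{with equality exactly at the }\lambda_i. \tag{B1}$$

For $N\ge2$, choose a nonzero $u_*\in\mathcal M$ that vanishes at all nodes, and doubly at those in $(0,E^*)$. These are $N-1$ zeros, so there are no others. After a choice of sign,
$$u_*\ge0\text{ on }[0,E^*],\qquad u_*<0\text{ on }(E^*,\infty),\qquad \int_0^\infty u_*=0. \tag{B2}$$
The coefficient of $e^{-\lambda_1E}$ in $u_*$ is nonzero, since otherwise $u_*$ would have too many zeros. By (B2) it is negative.

**Proof of Theorem 2.** Let $E^*<\Delta$, and let $\tilde n$ satisfy (7). By (B1), (7) and (8),
$$\int_0^\infty\tilde g\ \le\int\tilde g\,dQ\ \le\int g\,dQ=\int_0^\infty g\ \le\int_0^\infty\tilde g .$$
So equality holds throughout. The first equality shows that $\tilde n$ is carried by the $\lambda_i$, so $g-\tilde g\in\mathcal M$. The second shows that $g-\tilde g$ vanishes at every node. It is nonnegative on $[0,\Delta]$, so it vanishes doubly at every positive node. This makes $N$ zeros, and hence $\tilde g=g$.

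Now let $E^*>\Delta$. Choose $v\in\mathcal M$ equal to one at all nodes other than $E^*$, with $v(E^*)$ chosen so that $\int v\,dQ=-1$. For small $\epsilon>0$, the function $u=u_*+\epsilon v$ is strictly positive on $[0,\Delta]$ and has integral $-\epsilon$. Its coefficient of $e^{-\beta_hE}$ is still negative.

We can arrange $\tilde g=g-tu+O(t^2)$ as $t\downarrow0$, both uniformly and in $L^1(0,\infty)$. Changing a weight produces the term $e^{-\beta_kE}$, and moving an interior rung produces $Ee^{-\beta_kE}$. If $\beta_h$ is not a rung we add it, which is allowed because the required weight is positive. For small $t$, both inequalities in (7) hold strictly. ∎

## Appendix C: Derivation of the sum rule

Both bounds in Theorem 3 use the Blaschke product
$$\mathcal B(z)=\prod_{i=1}^N\frac{\lambda_i-z}{\lambda_i+z}.$$
It has modulus one on the imaginary axis and is close to $e^{-Sz}$ for small $z$.

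**Upper bound.** We may assume $N\ge2$. Put $L=S+2\tau$ and $\gamma=1/(2\tau)$, so that $\gamma/\lambda_i\le1/2$. By (B2), it suffices to show that every nonzero $u\in\mathcal M$ with $u\ge0$ on $[0,L]$ has $\int_0^\infty u>0$.

Let $M=\max_{y\in\mathbb R}|\hat u(iy)|>0$. The rational function $\hat u/\mathcal B$ has no poles in the left half-plane and vanishes at infinity. It is therefore bounded by $M$ there. We have $\ln\frac{1+x}{1-x}\le2x+x^3$ for $0\le x\le1/2$. So on the line $\operatorname{Re}z=-\gamma$,
$$|\hat u(z)|\le M\,\mathcal B(-\gamma)\le Me^{\gamma S+1/8}.$$

Let
$$\chi(E)=\min\big(1,e^{2\gamma(E-L)}\big)=e^{\gamma(E-L)}e^{-\gamma|E-L|}.$$
This is the average of $e^{(\gamma+i\xi)(E-L)}$ over a Cauchy distribution of $\xi$. Consequently, for every real $y$,
$$\Big|\int_0^\infty u\chi\,e^{-iyE}\,dE\Big|\le Me^{\gamma(S-L)+1/8}=\theta M,\qquad\theta=e^{-7/8}<\tfrac12 .$$
The function $u(1-\chi)$ is nonnegative on $[0,\infty)$. Call its integral $J$. Splitting $u=u(1-\chi)+u\chi$ gives $M\le J+\theta M$. Hence
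$$\int_0^\infty u\ge J-\theta M\ge(1-2\theta)M>0 .$$

**Lower bound.** Let $p$ be the total mass of $Q$. Since $S\ge2\tau$, the upper bound gives $E^*\le2S$. Positivity of $\Phi$ at $z=1/(2S)<\lambda_1$ then gives
$$p\le2eS. \tag{C1}$$

In the right half-plane, $|\Phi(z)|\le1+p|z|\le\sqrt2\,|1+pz|$. Dividing out the zeros $\lambda_i$ improves this to
$$|\Phi(z)|\le\sqrt2\,|1+pz|\,|\mathcal B(z)| .$$
The $i$th factor of $\mathcal B$ has squared modulus $(1-r_i)/(1+r_i)\le e^{-2r_i}$, where
$$r_i=\frac{2\lambda_i\operatorname{Re}z}{\lambda_i^2+|z|^2}\ \ge\ 2\operatorname{Re}z\,\big(\lambda_i^{-1}-|z|^2\lambda_i^{-3}\big).$$

The signed measure $\zeta=\mathbf 1_{E>0}\,dE-Q$ has Laplace transform $\Phi(z)/z$. On the line $z=1/\tau+iy$ we obtain
$$|\hat\zeta(z)|\le\sqrt2\,(\tau+p)\exp\big(-S/\tau+2+2\tau^2y^2\big).$$
Let $G$ be the centered Gaussian density with variance $6\tau^2$. Laplace inversion along this line, together with (C1), gives
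$$|(G*\zeta)(E)|=\frac1{2\pi}\Big|\int e^{zE+3\tau^2z^2}\hat\zeta(z)\,dy\Big|\le\frac{e^5}{\sqrt{2\pi}}\Big(1+\frac p\tau\Big)e^{(E-S)/\tau}\le\frac{360\,S}{\tau}\,e^{(E-S)/\tau}. \tag{C2}$$
Thus $Q$, once smoothed, is close to Lebesgue measure at energies somewhat below $S$.

Put $\ell=(S-E^*)/\tau$. If $\ell\le24$ we are done. Otherwise take $E=E^*+\ell\tau/2$. The Lebesgue part of $\zeta$ contributes at least $1/2$ to $(G*\zeta)(E)$. The atomic part satisfies
$$(G*Q)(E)\le p\,G(\ell\tau/2)\le(S/\tau)e^{-\ell^2/48}\le(S/\tau)e^{-\ell/2}.$$
So (C2) gives $1/2\le361(S/\tau)e^{-\ell/2}$, and therefore $\ell\le2\ln(S/\tau)+14$. This proves Theorem 3. ∎

## Appendix D: Derivation for unbounded potentials

Again let $m=\beta^{-1}n$, and put $F(\beta)=\beta Z_\beta$. Then $c=a(V)/\int F\,dm$. By Lemma 2, it is enough for an improvement in variance that
$$\tilde a\ge a\ \text{ on }[0,\infty),\qquad\int F\,d\tilde m<\int F\,dm. \tag{D1}$$

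**Proof of Theorem 4(a).** Let $b$ be an accumulation point of the support of $m$. The function $F$ is analytic in the right half-plane, and $F(0+)=0$ because the volume is finite. If $(-1)^jF^{(j)}(b)\ge0$ for all $j$, the Taylor series at $b$ would give $F\ge F(b)>0$ on $(0,b)$. Hence $(-1)^jF^{(j)}<0$ on an interval around $b$, for some $j$.

Inside this interval, choose $j+1$ disjoint closed intervals of positive $m$-measure. Take $(-1)^j$ times the divided difference at points $b_0,\dots,b_j$, and average each $b_i$ over the $i$th interval with respect to $m$. The resulting functional is integration against $h\,dm$ for some bounded $h$. By the mean value theorem for divided differences, it is nonnegative on $\beta\mapsto e^{-\beta E}$ and negative on $F$. So $\tilde m=(1+th)m$ satisfies (D1) for small $t>0$. ∎

**Proof of Theorem 4(b).** Choose units with $E_\Omega=1$. Integration by parts gives $\int F\,dm=\int a\,\Omega'\,dE$.

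*Ladders with $4\Sigma\le1-\epsilon$.* Suppose $\tilde n$ has variance no larger than $n$ for every $A$. By Lemma 2, after normalization $u=\tilde a-a$ satisfies $u\ge0$ and $\int u\,\Omega'=0$. We show that $u=0$.

Put $d=\epsilon/10$ and $\gamma=d\beta_h$. Shift the ladder and the allowed interval by $-\gamma$, and let $Q$ be the rule of the shifted ladder. The shift multiplies $S$ and $\tau$ by at most $1/(1-d)$. For small $T_h$, (9) and (C1) show that $Q$ is supported in $[0,1-4d]$ and has mass at most $6$.

The measure $\tilde m-m$ is nonnegative off the rungs. So (B1) gives, for $r\ge0$,
$$\int_0^\infty e^{\gamma E}u(E+r)\,dE\le\int e^{\gamma E}u(E+r)\,Q(dE).$$
For $r\in[d,2d]$ the left side is at least $e^{\gamma(1-2d)}\int_1^\infty u$. Averaging over these $r$ yields
$$\int_1^\infty u\le\frac6d\,e^{-2d^2\beta_h}\int_d^{1-2d}u .$$
Now $\Omega'$ is bounded, nonnegative on $[0,1]$, and bounded below by a positive constant on $[d,1-2d]$. For large $\beta_h$, the identity $\int u\,\Omega'=0$ therefore forces $u=0$ on $[d,1-2d]$. By analyticity, $u=0$ everywhere.

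*Ladders with $4\Sigma\ge1+\epsilon$.* It suffices to treat an arbitrary sequence of such ladders with $T_h\to0$. From the interior rungs form a new list, using each at most twice and the smallest entry once. We can do this so that $N=2M$ is even and $S\to1+\epsilon/2$. Then $\tau\to0$. By (C1) and (C2), the associated rule $Q$ converges vaguely to Lebesgue measure on $(0,1+\epsilon/2)$.

Fix $1<E'<E''<1+\epsilon/2$ with $\Omega(E'')<\Omega(E')$. Let $E_1<\dots<E_M$ be the nodes, and put $E_0=0$. Choose indices $1<i<j<M$ with $E_i\to E'$ and $E_j\to E''$.

We use the Markov–Stieltjes construction [21]. Let $u_+\in\mathcal M$ equal one at $E_0,\dots,E_j$ and zero at the remaining nodes, with zero derivative at every node except $E_j$. These are $N$ conditions. Rolle's theorem gives a zero of $u_+'$ in each gap $(E_k,E_{k+1})$ with $k\ne j$, and one in $(E_M,\infty)$. Together with the prescribed zeros this makes $N-1$. Since $u_+'\in\mathcal M$, they are all simple and there are no others.

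As $u_+$ decreases on $(E_j,E_{j+1})$, the Rolle points are maxima and the other critical points are minima. Hence $u_+\ge\mathbf 1_{[0,E_j]}$ on $[0,\infty)$.

Similarly, let $u_-$ equal one at $E_0,\dots,E_{i-1}$ and zero at the remaining nodes, with zero derivative at every node except $E_i$. The same count gives $u_-\le\mathbf 1_{[0,E_i)}$. Then $u=u_+-u_-$ satisfies
$$u\ge\mathbf 1_{[E_i,E_j]},\qquad\int_0^\infty u=Q([E_i,E_j])\to E''-E' .$$
So $u\to\mathbf 1_{[E',E'']}$ in $L^1$, and $\int u\,\Omega'\to\Omega(E'')-\Omega(E')<0$.

Fix a ladder far enough along the sequence that $\int u\,\Omega'<0$. Write $a=\sum m_ke^{-\beta_kE}$ and $u=\sum(x_k-y_kE)e^{-\beta_kE}$. Set
$$\tilde m_k=m_k+tx_k,\qquad\tilde\beta_k=\beta_k+ty_k/\tilde m_k .$$
The inequality $e^{-x}\ge1-x$ gives $\tilde a\ge a+tu\ge a$. Also $\int(\tilde a-a)\Omega'=t\int u\,\Omega'+O(t^2)$. Thus (D1) holds for small $t>0$. ∎

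## Appendix E: Derivation of the optimal weights

**Proof of Theorem 5.** (a) By (10), $\sigma_A^2$ is a supremum of weakly continuous affine functions of $w$. It is therefore convex and attains its minimum. The functions $c$ are uniformly bounded above and away from zero, so $\nabla\phi$ depends continuously in $L^2$ on $w$ and $A$. The Poisson equations for $w$ and $\tilde w$ give
$$\sigma_A^2(\tilde w)-\sigma_A^2(w)=-2\int(\tilde c-c)\,\nabla\phi\cdot\nabla\tilde\phi\,dx .$$
The derivative at $w$ in the direction of $\tilde w$ is thus $-2\int\psi\,d(\tilde w-w)$. With convexity, this proves the optimality condition.

Uniqueness follows from the next claim, which we also need for signed measures.

*Claim. Let $w,\tilde w$ be signed measures with $c,\tilde c>0$, and let $\psi$ belong to $w$. If $\int\psi\,d\tilde w\le\int\psi\,dw$, then $\sigma_A^2(\tilde w)\ge\sigma_A^2(w)$, with equality only if $\tilde w=w$.*

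The inequality follows by using $\phi$ as a test function in (10) for $\tilde c$. If equality holds, $\phi$ is also the maximizer for $\tilde c$. Then $\operatorname{div}(b\nabla\phi)=0$, where $b=\tilde c-c$. Testing with $\phi b/\sqrt{b^2+\epsilon^2}$ gives
$$\int\frac{b^2|\nabla\phi|^2}{\sqrt{b^2+\epsilon^2}}\,dx+\int\frac{b\,\epsilon^2}{(b^2+\epsilon^2)^{3/2}}\,\phi\,\nabla b\cdot\nabla\phi\,dx=0 .$$
By dominated convergence as $\epsilon\to0$, we get $\int|b||\nabla\phi|^2=0$. So $b$ vanishes on a nonempty open set, on which $V$ takes an interval of values. Since $b$ is an entire function of $V$, it vanishes identically, and $\tilde w=w$. This proves the claim.

(b) If $\tilde n$ improves $n$, then after rescaling $\tilde a\ge a$ and $\int\tilde g(V)\,dx<\int g(V)\,dx$. Hence $\tilde c>c$ everywhere, and the variance strictly decreases. So the minimizer cannot be improved, and Theorems 1 and 2 apply.

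(c) The function $\psi$ is real analytic, so the minimizer has finite support unless $\psi$ is constant. Call $A$ *exceptional* if some probability measure $w$ has constant $\psi$. It remains to show that the exceptional set is closed and has empty interior. It is closed by weak compactness in $w$ and the continuity noted in (a).

Let $A$ be exceptional and nonconstant, with data $w,\phi,\psi$. Choose a finitely supported signed measure $w'$ of total mass one, with one negative weight, such that $c'$ is positive and close to $c$ in $C^\infty$. Put
$$A'=\langle A\rangle_{\beta_*}-\rho_*^{-1}\operatorname{div}(c'\nabla\phi).$$
Then $A'$ is close to $A$. The pair $(A',w')$ has the same solution $\phi$, and hence constant $\psi$.

Suppose $A'$ were exceptional, with probability measure $w''$. The claim would then apply to $w'$ and $w''$ in both orders, giving $w'=w''$. This contradicts the negative weight. Since nonconstant observables are dense, the exceptional set has empty interior. ∎

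**Proof of Theorem 6.** For ITS we have $c=\varrho/\beta_*$, so Lemma 2 gives
$$\mathcal R(w)=\max_{\beta,x}\frac{\rho_\beta(x)}{\varrho(x)}\ \ge\ \int\max_\beta\rho_\beta(x)\,dx .$$
For each $x$, the function $\beta\mapsto\rho_\beta(x)$ is log-concave. Its maximum is therefore $\rho_{\beta_h}(x)+\int(\partial_\beta\rho_\beta(x))_+\,d\beta$. Since $\partial_\beta\rho_\beta=(\langle V\rangle_\beta-V)\rho_\beta$, the integral of the maximum equals $1+\Lambda$.

The total variation distance between two rungs is at most the contribution of their interval to $\Lambda$. Each step of the conventional ladder, except possibly the last, thus contributes at least $1/2$. Hence $K\le2+2\Lambda$. For $\beta=r\beta_k+(1-r)\beta_{k+1}$ with $r\in[0,1]$,
$$\rho_\beta=\frac{\rho_{\beta_k}^{\,r}\rho_{\beta_{k+1}}^{1-r}}{\int\rho_{\beta_k}^{\,r}\rho_{\beta_{k+1}}^{1-r}\,dx}\le\frac{\max(\rho_{\beta_k},\rho_{\beta_{k+1}})}{\int\min(\rho_{\beta_k},\rho_{\beta_{k+1}})\,dx}\le2K\varrho ,$$
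because $\varrho=K^{-1}\sum_k\rho_{\beta_k}$. Therefore $\mathcal R\le2K\le4(1+\Lambda)$. ∎
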